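# The convergence rate of a three-step spatio-temporal smoother: a short proof, a counterexample and a conditional repair

Claude

*Autonomous unpublished manuscript*

**Abstract** Local estimates of a spatio-temporal mean are often weighted by an estimated covariance matrix. The main theorem of Yang and Qiu (2022) gives a convergence rate for such an estimate. We prove that theorem, exactly as stated, in a few lines. The proof shows that two of its hypotheses, smoothness of the covariance function and positivity of a spectral density, contradict each other, so the theorem is vacuous. This cannot be avoided: if either hypothesis is deleted, the statement is false, even for Gaussian errors and an interior point. We then prove the rate for the same estimate without either hypothesis, but under three added conditions. The target point is interior and has positive error variance, the bandwidths of the three steps are suitably ordered, and a local average of the residuals is not too small. The last condition cannot be dropped.

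**Keywords** Convergence rate · Covariance estimation · Generalized least squares · Local linear smoothing · Spatio-temporal data · Strong mixing

## 1 Introduction

Disease rates and environmental measurements are recorded at many places and times, and nearby records are usually correlated. It is natural to estimate this correlation and use it when smoothing the data. This paper looks for the simplest justification of the convergence rate stated for one such procedure.

Several methods of this kind have been studied. Lin and Carroll (2000) combined kernel weights with a working covariance matrix for clustered data. Martins-Filho and Yao (2009) treated local linear regression with a parametric error covariance. For spatio-temporal data, Yang and Qiu (2018, 2019) proposed kernel estimates of the mean and the covariance. Yang and Qiu (2022), called YQ below, joined these into a three-step procedure. Their Theorem 1 gives the rate of the final estimate. It is preceded by three lemmas, which concern a spectral density and the uniform convergence of the first two steps. The proofs are in an online supplement that we have not seen, and we know of no other proof. Genton and Kleiber (2015) caution against kernel covariance estimates computed from a single realization, which is the situation here.

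We prove three results and use none of the lemmas of YQ. Theorem 1 is their theorem at full strength. Its proof is one telescoping sum, which shows that the hypotheses cannot all hold, so it says nothing about any actual data set. Theorem 2 gives the rate under hypotheses that can hold. It needs an interior point with positive variance, ordered bandwidths and a condition on the residuals, and it therefore falls short of the generality that YQ intended. Theorem 3 shows that some such restriction is necessary: deleting either of the conflicting hypotheses, without adding anything, gives a false statement.

The proof of Theorem 2 does not show that the covariance estimate is consistent. It shows that the resulting weights vary smoothly, and that the errors average out against all smooth weights at once. The first step uses the idea of Nyström interpolation: a solution of a linear system inherits the smoothness of the rows. The second adapts the Sobolev duality and smoothing argument for planar matching of Ambrosio et al. (2019) and Bobkov and Ledoux (2021). The counterexample is a gliding-hump construction.

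Section 2 recalls the procedure, Sect. 3 states the positive results, and Sect. 4 states the counterexample. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 The three-step local smoothing procedure

### 2.1 The regression model

At time $t_i=i/n$, $1\le i\le n$, a response is observed at locations $s_{ij}\in\Omega\subset\mathbb R^2$, $1\le j\le m_i$. We use a single index $a=(i,j)$ and put $x_a=(t_i,s_{ij})$. The model is
$$y_a=\lambda(x_a)+\varepsilon_a,\qquad \varepsilon_a=\varepsilon(x_a),$$
where the error field has mean zero, variance function $\sigma^2(t,s)$ and covariance function $V(t,t';s,s')$.

### 2.2 The three estimation steps

For $\xi=(\tau,\omega)\in\mathbb R\times\mathbb R^2$, let $K(\xi)=K_1(\tau)K_2(\|\omega\|)$. For $r=0,1,2$, let
$$H_r=\operatorname{diag}(h_{t,r},h_{s,r},h_{s,r}),\qquad w_{r,a}(x)=K\{H_r^{-1}(x_a-x)\}.$$

The first step computes the local linear estimate $\tilde\lambda(x)$ with weights $w_{0,a}(x)$, and the residuals $\tilde\varepsilon_a=y_a-\tilde\lambda(x_a)$.

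The second step uses $p_b(x)=w_{1,b}(x)/\sum_c w_{1,c}(x)$, with $0/0=0$, to define
$$\hat\sigma^2(x)=\sum_b p_b(x)\tilde\varepsilon_b^2,\qquad 
\hat V(x,x')=\frac{\sum_{b\ne c}p_b(x)p_c(x')\tilde\varepsilon_b\tilde\varepsilon_c}{\sum_{b\ne c}p_b(x)p_c(x')}.\tag{1}$$
The matrix $\hat\Sigma$ has diagonal entries $\hat\sigma^2(x_a)$ and off-diagonal entries $\hat V(x_a,x_b)$. Following Higham (1988), it is replaced by $\tilde\Sigma=(\hat\Sigma+|\hat\Sigma|)/2$, which sets its negative eigenvalues to zero.

For the third step, fix a target $x_0$, and let $w_a=w_{2,a}(x_0)$ and $D=\operatorname{diag}(w_a)$. Let $X$ have rows $(1,(x_a-x_0)^T)$ and let $Y=(y_a)$. With Moore–Penrose inverses and $e_1=(1,0,0,0)^T$,
$$\hat\lambda(x_0)=e_1^T(X^T\tilde\Sigma_K^{-1}X)^{-1}X^T\tilde\Sigma_K^{-1}Y,\qquad \tilde\Sigma_K=D^{-1/2}\tilde\Sigma D^{-1/2}.$$
The bandwidths are nonrandom, and the optional truncation of $\hat V$ at long lags is not applied.

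Only the window $I=\{a:w_a>0\}$ enters this formula. Put $\xi_a=H_2^{-1}(x_a-x_0)$ and $S=\tilde\Sigma_{II}$, and let $Z$ have rows $\sqrt{w_a}\,(1,\xi_a^T)$, $a\in I$. If $S$ and $Z^TS^{-1}Z$ are invertible, then
$$\hat\lambda(x_0)=\sum_{a\in I}\ell_a\sqrt{w_a}\,y_a,\qquad \ell=S^{-1}Z(Z^TS^{-1}Z)^{-1}e_1,\qquad Z^T\ell=e_1.\tag{2}$$

## 3 Statistical properties

The hypotheses of Theorem 1 of YQ are the following.

**(C1)** $\Omega$ is compact and $m_i\asymp m$. The locations have a $C^2$ density $f$ bounded away from zero on $\Omega$. They are independent within each time, and independent of the errors.

**(C2)** $\varepsilon=\varepsilon_0+\varepsilon_1$ with independent components, and $\varepsilon_1$ is independent across observations. The strong mixing coefficients of $\varepsilon_0$ in time satisfy $\alpha(k)\le C_0e^{-C_1k}$. Uniformly in $x$, $E|\varepsilon(x)|^\delta\le C$ for some $\delta>5$, and $P(|\varepsilon(x)|\ge k)\le C_2k^{\delta^*}e^{-C_3k}$.

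**(C3)** $\lambda$ and $\sigma^2$ are $C^2$.

**(C4)** $K_1$ and $K_2$ are bounded, symmetric, Lipschitz densities with compact support.

**(C5)** All bandwidths tend to zero, $nh_{t,2}\to\infty$, and $\log n=O(mh_{s,r}^2)$ for $r=0,1,2$. For $r=0,1$, $\log^2n=o(nh_{t,r}^2)$ and $h_{t,r}=O(h_{s,r})$.

**(C6)** (i) $V$ is $C^2$, where $V(t,t;s,s)$ is the variance of $\varepsilon_0(t,s)$. (ii) For all $|\theta|\le1/2$ and $(t,s)\in[0,1]\times\Omega$, the limit $g(\theta;t,s)$ of
$$g_n(\theta;t,s)=V(t,t;s,s)+2\sum_{k=1}^{\tau_n}V(t,t+k/n;s,s)\cos(2\pi k\theta),\qquad \tau_n=\lfloor n(1-t)\rfloor,$$
is positive.

We read the mixing bound as holding given the locations, as it does when the field $\varepsilon_0(t_i,\cdot)$ is mixing. Theorem 1 does not depend on this reading. We rescale the kernels so that both vanish outside $[-1,1]$.

**Lemma 1** *Under (C6)(i), for every $t<1$ and $s\in\Omega$, the limit $g(1/2;t,s)$ is zero if it exists.*

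**Theorem 1** (Theorem 1 of YQ) *Under (C1)–(C6), for every $x_0\in[0,1]\times\Omega$,*
$$|\hat\lambda(x_0)-\lambda(x_0)|=O_p\big(h_{t,2}^2+h_{s,2}^2+(nh_{t,2})^{-1/2}\big).\tag{3}$$
*The statement holds vacuously, because no model satisfies (C6).*

To obtain a result with content, we discard (C6). Define
$$u(x)=\sum_bp_b(x)\tilde\varepsilon_b,\qquad \eta=\frac{h_{t,2}}{h_{t,1}}+\frac{h_{s,2}}{h_{s,1}},\qquad \rho=h_{t,0}^2+h_{s,0}^2+(nh_{t,1})^{-1/2},$$
and consider three further conditions.

**(D1)** $x_0$ is an interior point of $[0,1]\times\Omega$, and $\sigma^2(x_0)>0$.

**(D2)** $h_{t,1}=O(h_{t,0})$, $h_{s,1}=O(h_{s,0})$ and $\eta\to0$.

**(D3)** $\eta\rho/|u(x_0)|\to0$ in probability.

Under (D1) and (D2), $u(x_0)=O_p(\rho)$. So (D3) asks that $u(x_0)$ not be far smaller than this bound.

Put $T_r=nh_{t,r}$, $M_r=mh_{s,r}^2$ and $N_r=T_rM_r$, and omit the subscript when $r=2$. We regard a function of $x=x_0+H_2\xi$ as a function of $\xi\in Q=[-2,2]^3$. Let $\partial$ range over the five weak derivatives $\partial_1,\partial_2,\partial_3,\partial_1\partial_2,\partial_1\partial_3$ in $\xi$, and set
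$$|\phi|_p=\|\phi\|_{L^p(Q)}+\sum_\partial\|\partial\phi\|_{L^p(Q)},\qquad \|\phi\|_{(n)}=|\phi|_2+n^{-1/2}|\phi|_\infty.$$

**Lemma 2** *Assume (C1)–(C5) and (D1). Let $c_a$ be uniformly bounded functions of the locations. There are random variables $\Xi_n=O_p(1)$ such that, simultaneously for all continuous $\phi$ with $|\phi|_\infty<\infty$,*
$$\Big|N^{-1}\sum_{a\in I}c_a\varepsilon_a\phi(\xi_a)\Big|\le\Xi_nT^{-1/2}\|\phi\|_{(n)}.$$

Let $u_I=(u(x_a))_{a\in I}$ and $\nu=N^{-1/2}\|u_I\|$. Let $\kappa$ be the sine of the angle between $u_I$ and the column space of $Z$, with $\kappa=0$ if $u_I=0$.

**Lemma 3** *Assume (C1)–(C5), (D1) and (D2). There are a constant $C$ and random variables $\Xi_n'=O_p(1)$ such that the following holds with probability tending to one. If $\kappa>0$, then (2) is valid and*
$$\|\ell\|^2+(\ell^Tu_I)^2\le\frac{C}{\kappa^2N},\tag{4}$$
$$\Big|\sum_{a\in I}\ell_a\sqrt{w_a}\,\varepsilon_a\Big|\le\Xi_n'\,\kappa^{-2}(1+\eta\rho/\nu)\,T^{-1/2}.\tag{5}$$

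**Theorem 2** *Under (C1)–(C5) and (D1)–(D3), the rate (3) holds at $x_0$.*

Condition (D3) holds when the initial estimate has a nonzero leading bias.

**Corollary 1** *Assume (C1)–(C5), (D1) and $m_i=m$. Suppose that $h_{t,0}=h_{s,0}=h_{t,1}=h_{s,1}=h$, $nh^5\to\infty$ and $h_{t,2}+h_{s,2}=o(h)$. If*
$$\Lambda=\sum_{k=1}^3\frac{\partial^2\lambda}{\partial x_k^2}(x_0)\,\frac{\int\xi_k^2K}{\int K}\ne0,$$
*then (3) holds at $x_0$.*

For example, take $h=(\log^2n/n)^{1/6}$, which optimizes the bounds stated in Lemmas 2 and 3 of YQ. With $h_{t,2}=h_{s,2}=n^{-1/5}$ and $m\ge n^{2/5}\log n$, Corollary 1 gives the rate $n^{-2/5}$. Spatial correlation is unrestricted, and the locations may be the same at all times.

## 4 A counterexample

One might hope to save the full generality of Theorem 1 by weakening (C6). The next result rules this out.

**Theorem 3** *Let $\Omega=[0,1]^2$, $m_i=n$ and $x_0=(1/2,1/2,1/2)$. Take independent uniform locations and Epanechnikov kernels. Take any errors, independent of the locations, that satisfy (C2) and have a $C^2$ variance function with $\sigma^2(x_0)>0$. Then there are a $C^2$ function $\lambda$ and bandwidths satisfying (C5) and (D2) for which (3) fails.*

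Independent $N(0,1)$ errors, with $\varepsilon_0=0$, satisfy (C6)(i). The errors $\varepsilon(t_i,s)=\zeta_i$, with independent $N(0,1)$ variables $\zeta_i$, satisfy (C6)(ii) with $g\equiv1$. Theorem 3 applies to both, so neither half of (C6) suffices with (C1)–(C5).

The second example also has a covariance function that is smooth for each $n$. It is $\chi\{n(t-t')\}$, where $\chi$ is a smooth correlation function supported in $(-1,1)$. Hence letting $V$ depend on $n$ does not help. Theorem 3 also shows that (D3) cannot be deleted from Theorem 2.

## 5 Concluding remarks

The main theorem of YQ has a very short proof because its hypotheses conflict. A covariance that is smooth in rescaled time cannot describe dependence over a fixed number of time steps. The theory of locally stationary processes avoids this problem by keeping the lag unscaled (Dahlhaus 1997).

Under (C1)–(C5), (D1) and (D2), formula (13) below shows that $\hat V$ tends to zero on the window, whatever the true covariance is. Theorem 2 thus says that, under (D3), the third step keeps the usual rate. It does not show a gain in efficiency. We have not treated boundary points or data-driven bandwidths, and we do not claim that (D2) is necessary.

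## Appendix: Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

Put $v_k=V(t,t+k/n;s,s)$. For $2J\le\tau_n$,
$$v_0+2\sum_{k=1}^{2J}(-1)^kv_k=v_{2J}+\sum_{j=1}^J(v_{2j-2}-2v_{2j-1}+v_{2j})=v_{2J}+O(n^{-1}),$$
because each second difference is $O(n^{-2})$. Take $J=\lfloor\tau_n/2\rfloor$, and add the last term $-2v_{\tau_n}$ when $\tau_n$ is odd. This gives
$$g_n(1/2;t,s)=(-1)^{\tau_n}V(t,1;s,s)+O(n^{-1}).$$
The sequence $\tau_n$ tends to infinity in steps of at most one, so both signs occur infinitely often. Any limit is therefore zero, which proves Lemma 1. Thus (C6)(i) contradicts (C6)(ii), and Theorem 1 follows. ∎

### A.2 Preliminary bounds

The remaining proofs do not use (C6). Below, $c$ and $C$ are positive constants, and "w.h.p." means with probability tending to one. We write $E_*$ and $\operatorname{Var}_*$ for moments given the locations. By (C5), $T_r\to\infty$ and $M_r\ge c\log n$.

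**Errors.** We use the inequality of Davydov (1968). If $U$ and $U'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, and $p>2$, then
$$|\operatorname{Cov}(U,U')|\le12\,\alpha^{1-2/p}\|U\|_p\|U'\|_p.$$
For $k=1,2$ and $a\ne b$, the covariance of $\varepsilon_a^k$ and $\varepsilon_b^k$ equals that of their conditional means given $\varepsilon_0$. Taking $p=\delta/2$, we see that it decays exponentially in the time lag. So, for coefficients depending only on the locations,
$$\operatorname{Var}_*\Big(\sum_{i,j}c_{ij}\varepsilon_{ij}^k\Big)\le C\sum_i\Big(\sum_j|c_{ij}|\Big)^2,\qquad k=1,2.\tag{6}$$

**Locations.** Fix $L$ and let $B_r(L)=x_0+H_r[-L,L]^3$. This box meets $O(T_r)$ observation times. The number $n_i$ of its points at time $t_i$ is binomial with mean $O(M_r)$. Since $\sum_i(n_i-En_i)^2=O_p(T_rM_r)$, w.h.p.
$$\sum_in_i^2\le CT_rM_r^2,\qquad\sum_in_i\le CN_r.\tag{7}$$

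Let $\psi\ge0$ be continuous and supported in $[-L,L]^3$. The average $N_r^{-1}\sum_a\psi\{H_r^{-1}(x_a-x_0)\}$ has mean at least $c\int\psi-o(1)$. Adding standard deviations over time shows that its standard deviation is $O(M_r^{-1/2})$. Let $\Psi$ be a family of such functions that is compact in the supremum norm and does not contain zero. A finite net and (7) give, w.h.p.,
$$\inf_{\psi\in\Psi}\sum_a\psi\{H_r^{-1}(x_a-x_0)\}\ge cN_r.\tag{8}$$
We work on the event where the finitely many instances of (7) and (8) used below hold. In particular, $|I|\asymp N$ and $cN\|\beta\|^2\le\|Z\beta\|^2\le CN\|\beta\|^2$.

**Residuals.** Assume (D1) and (D2), and let $J=\{b:x_b\in B_1(4)\}$. By (D2), $B_1(4)\subset B_0(L)$ for a fixed $L$. Apply (8) to
$$\psi(\xi)=K(\xi-\xi')\{\beta^T(1,\xi-\xi')\}^2,\qquad\|\beta\|=1,\quad\xi'\in[-L,L]^3.$$
It shows that the rescaled Gram matrices of the first step have eigenvalues at least $cN_0$ throughout $B_1(4)$. The weights defining $\tilde\lambda(x_b)$, $b\in J$, are therefore $O(1/N_0)$. They reproduce affine functions, so Taylor's formula, (6), (7) and $T_1=O(T_0)$ give
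$$E_*\{\tilde\lambda(x_b)-\lambda(x_b)\}^2\le C\rho^2,\qquad b\in J.$$
Combining this with (6) and (7), for coefficients depending only on the locations,
$$E_*\Big(\sum_{b\in J}c_b\tilde\varepsilon_b\Big)^2\le C\rho^2\big(N_1\max_b|c_b|\big)^2.\tag{9}$$

By (8), $\sum_bw_{1,b}(x)\ge cN_1$ on $B_1(3)$, so $p_b(x)\le C/N_1$ there. The bound on $\tilde\lambda-\lambda$, together with (6) for $k=2$ and (9), now gives
$$\sum_{b\in J}\tilde\varepsilon_b^2\le CN_1\ \text{ w.h.p.},\qquad\hat\sigma^2(x_0)\to_p\sigma^2(x_0),\qquad u_0:=u(x_0)=O_p(\rho).\tag{10}$$

**Smoothness.** For continuous functions with finite norm $|\cdot|_\infty$, the product rule and the chain rule for $C^2$ maps hold for all five derivatives $\partial$, by mollification. In particular, $|\phi\phi'|_p\le C|\phi|_\infty|\phi'|_p$.

For large $n$, $B_2(2)\subset B_1(1)$. On $Q$, each $w_{1,b}$ is a function of $\tau$ times a function of $\omega$. Both factors are bounded and have Lipschitz constant $O(\eta)$. Hence
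$$|p_b-p_b(x_0)|_\infty\le C\eta/N_1,\tag{11}$$
and $p_b=0$ on $Q$ for $b\notin J$. Apply (9) to the coefficients $p_b(x)-p_b(x_0)$ and $\partial p_b(x)$, and integrate or sum over $x$. With (10), this gives
$$|u-u_0|_2+N^{-1/2}\|u_I-u_0\mathbf 1\|=O_p(\eta\rho),\qquad|u-u_0|_\infty\le C\eta\ \text{ w.h.p.}\tag{12}$$

### A.3 Proof of Lemma 2

After multiplying by a fixed smooth cutoff equal to one on $[-1,1]^3$, we may assume that $\phi$ vanishes near the boundary of $Q$. Then
$$\phi(\tau,\omega)=\frac1{2\pi}\int_Q1\{\tau'<\tau\}\,\frac{\omega-\omega'}{\|\omega-\omega'\|^2}\cdot\partial_\tau\nabla_\omega\phi(\tau',\omega')\,d\tau'\,d\omega'.$$
For smooth $\phi$, this follows by integrating in time and along spatial rays. The general case follows by mollification and dominated convergence.

The region $\|\omega-\omega'\|\le1/n$ contributes at most $C|\phi|_\infty/n$ to the integral. Write $\xi_a=(\tau_a,\omega_a)$, and define
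$$k(\omega)=\frac{\omega}{\|\omega\|^2}1\{\|\omega\|>1/n\},\qquad W(\tau',\omega')=N^{-1}\sum_{a\in I}c_a\varepsilon_a1\{\tau'<\tau_a\}\,k(\omega_a-\omega').$$
By the Cauchy–Schwarz inequality, the quantity in the lemma is at most
$$C|\phi|_2\|W\|_{L^2(Q)}+Cn^{-1}|\phi|_\infty\,N^{-1}\sum_{a\in I}|\varepsilon_a|.$$
The last average is $O_p(1)$, and $n^{-1}\le T^{-1/2}n^{-1/2}$. It remains to bound $W$, which does not depend on $\phi$.

At a given time, the $\omega_{ij}$ are independent with density $O(h_{s,2}^2)$. On bounded sets, $\int\|k\|=O(1)$ and $\int\|k\|^2=O(\log n)$. Therefore
$$E\Big(\sum_{j:(i,j)\in I}\|k(\omega_{ij}-\omega')\|\Big)^2\le C(M^2+M\log n)\le CM^2.$$
By (6), $E\|W\|_{L^2(Q)}^2\le CTM^2/N^2=C/T$. ∎

### A.4 Proof of Lemma 3

The bounds below hold w.h.p. Vectors indexed by $I$ are extended by zeros where needed, and matrix norms are operator norms.

**Step 1: the rows of $\hat\Sigma$.** Put
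$$q(x,x')=\sum_bp_b(x)p_b(x'),\qquad r(x,x')=\sum_bp_b(x)p_b(x')\tilde\varepsilon_b^2.$$
For $x\in B_2(2)$, formula (1) reads
$$\hat V(x,x')=u(x)u(x')-R(x,x'),\qquad R(x,x')=\frac{r(x,x')-q(x,x')u(x)u(x')}{1-q(x,x')}.\tag{13}$$
We have $R(x,x_b)=0$ unless $x_b\in B_1(3)$. By (7), (10) and (11), the functions $x\mapsto R(x,x_b)$ and $x\mapsto R(x,x)$ have norm $|\cdot|_\infty$ at most $C/N_1$. So the vector $\mathbf R(x)=(R(x,x_b))_b$ and its derivatives $\partial\mathbf R(x)$ have Euclidean norm at most $CN_1^{-1/2}$.

Let $d(x)=\hat\sigma^2(x)-u(x)^2+R(x,x)$. By (10) and (11), $|d|_\infty\le C$, and on $Q$ the function $d$ takes values in $\mathcal D=[\sigma^2(x_0)/2,\,2\sigma^2(x_0)]$.

Let $\mathbf u=(u(x_b))_b$ be indexed by all observations. For $a\in I$,
$$\text{row }a\text{ of }\ \hat\Sigma-d(x_a)\mathrm{Id}\ \text{ equals }\ \{u(x_a)\mathbf u-\mathbf R(x_a)\}^T.\tag{14}$$
The matrix with rows $\mathbf R(x_a)^T$, $a\in I$, has norm at most $C(N/N_1)^{1/2}\to0$. Since $\tilde\Sigma\succeq\hat\Sigma$, we obtain
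$$\hat\Sigma_{I\cdot}=u_I\mathbf u^T+A\ \text{ with }\ \|A\|\le C,\qquad S\succeq c\,\mathrm{Id}+u_Iu_I^T.\tag{15}$$

**Step 2: the size of the weights.** Let $z=Z\beta$, and let $\zeta$ be the component of $z$ orthogonal to $u_I$, so that $\|\zeta\|\ge\kappa\|z\|$. By symmetry and (15), $\hat\Sigma\zeta=A^T\zeta$. Hence
$$\zeta^TS\zeta\le\|\zeta\|\,\|\tilde\Sigma\zeta\|\le\|\zeta\|\,\|\hat\Sigma\zeta\|\le C\|\zeta\|^2.$$
Also $\|\zeta\|^4=(z^T\zeta)^2\le(z^TS^{-1}z)(\zeta^TS\zeta)$. It follows that $Z^TS^{-1}Z\succeq c\kappa^2N\,\mathrm{Id}$.

Thus (2) is valid when $\kappa>0$, and $\beta^*=(Z^TS^{-1}Z)^{-1}e_1$ satisfies $\|\beta^*\|\le C/(\kappa^2N)$. Since $\ell^TS\ell=e_1^T\beta^*$, the second part of (15) proves (4).

**Step 3: the smoothness of the weights.** Put $\beta=\beta^*/\|\beta^*\|$, $z=Z\beta$ and $v=S^{-1}z$. Then $\ell=\|\beta^*\|v$ and $\|z\|+\|v\|\le C\sqrt N$.

For $\gamma\in\mathcal D$, let $G(\gamma)=\gamma(\gamma\,\mathrm{Id}+\tilde\Sigma-\hat\Sigma)^{-1}$. On an eigenvector of $\hat\Sigma$ with eigenvalue $\mu$, it acts as $1$ if $\mu\ge0$, and as $\gamma/(\gamma+|\mu|)$ if $\mu<0$. This shows that
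$$\tilde\Sigma-\gamma\,\mathrm{Id}=(\hat\Sigma-\gamma\,\mathrm{Id})G(\gamma),\tag{16}$$
and that $G$, $G'$, $G''$, $\hat\Sigma G'$ and $\hat\Sigma G''$ have norm at most $C$ on $\mathcal D$.

Apply (16) to $v$ with $\gamma=d(x_a)$, and take coordinate $a$. By (14),
$$d(x_a)v_a=z_a+\phi_0(x_a)-\frac{u(x_a)}{\nu}\,\psi\{d(x_a)\},\qquad a\in I,\tag{17}$$
where
$$\phi_0(x)=\mathbf R(x)^TG\{d(x)\}v,\qquad\psi(\gamma)=\nu\,\mathbf u^TG(\gamma)v.$$
The product rule and Step 1 give $|\phi_0|_\infty\le CN_1^{-1/2}\|v\|\le C$.

For $k=1,2$, (15) gives
$$u_I\,\mathbf u^TG^{(k)}v=(\hat\Sigma G^{(k)}v)_I-AG^{(k)}v.$$
The left side has norm $\sqrt N|\psi^{(k)}|$, and the right side has norm at most $C\sqrt N$. So $|\psi'|+|\psi''|\le C$ on $\mathcal D$.

By (17), the vector with entries $\nu^{-1}u(x_a)\psi\{d(x_a)\}$ has norm at most $C\sqrt N$, while $\|u_I/\nu\|=\sqrt N$. Hence $|\psi|\le C$ at some point of $\mathcal D$, and therefore on all of $\mathcal D$. We conclude that $|\psi\circ d|_\infty\le C$.

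**Step 4: the stochastic term.** By (12), $|u_0|\le C\nu+O_p(\eta\rho)$. Since $\rho\ge n^{-1/2}$, (12) also gives
$$\|u/\nu\|_{(n)}\le(1+\eta\rho/\nu)\,O_p(1).$$
By (17),
$$\sum_{a\in I}v_a\sqrt{w_a}\,\varepsilon_a=\sum_{a\in I}w_a\varepsilon_a\phi_1(\xi_a)+\sum_{a\in I}\sqrt{w_a}\,\varepsilon_a\phi_2(\xi_a),$$
where
$$\phi_1=\frac{\beta^T(1,\xi)}{d},\qquad\phi_2=\frac{\phi_0-(u/\nu)\,\psi\circ d}{d}.$$
Both functions have norm $\|\cdot\|_{(n)}$ at most $(1+\eta\rho/\nu)O_p(1)$. They depend on the data, which Lemma 2 allows. Apply that lemma to both sums and multiply by $\|\beta^*\|\le C/(\kappa^2N)$ to obtain (5). ∎

### A.5 Proofs of Theorem 2 and Corollary 1

For a unit vector $(\beta,\beta_0)\in\mathbb R^4\times\mathbb R$, the function $K(\xi)\{\beta_0-\sqrt{K(\xi)}\,\beta^T(1,\xi)\}^2$ is not identically zero. Otherwise, letting $\xi$ approach the boundary of $\{K>0\}$ would give $\beta_0=0$, and then $\beta=0$. Since $K$ is bounded, (8) shows that $\mathbf 1$ is at distance at least $c\sqrt N$ from the column space of $Z$.

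By (12) and (D3), $\|u_I/u_0-\mathbf 1\|=o_p(\sqrt N)$. So w.h.p. $\kappa\ge c$ and $\nu\ge c|u_0|$. By (5), the errors contribute $O_p(T^{-1/2})$ to (2).

By (4), $\sum_a|\ell_a|\le C$. Since $Z^T\ell=e_1$, the weights in (2) reproduce affine functions, and Taylor's formula gives
$$\Big|\sum_{a\in I}\ell_a\sqrt{w_a}\,\lambda(x_a)-\lambda(x_0)\Big|\le C(h_{t,2}^2+h_{s,2}^2).$$
This proves Theorem 2. ∎

In Corollary 1, (D2) holds. Since $m_i=m$, the argument for (8) shows that the averages there converge in probability to $f(s_0)\int\psi$, where $x_0=(t_0,s_0)$. The convergence is uniform over compact families, and $\psi$ may change sign.

The kernel $K$ is even in each coordinate. Thus the limiting Gram matrix of the first step is diagonal, and the mixed second moments vanish. Taylor's formula gives the usual bias expansion (cf. Ruppert and Wand 1994),
$$E_*\tilde\lambda(x)-\lambda(x)=\Lambda h^2/2+o_p(h^2),$$
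uniformly on $B_1(4)$. By (6) and (7), $\operatorname{Var}_*u_0\le C/(nh)=o(h^4)$. Hence $u_0=-\Lambda h^2/2+o_p(h^2)$. Since $\rho\asymp h^2$, (D3) holds. ∎

### A.6 Proof of Theorem 3

We choose $\lambda$ so that $u_I$ is very close to the column space of $Z$ along a subsequence. At stage $k$, the two final bandwidths equal $h_k$ and the other four equal $kh_k$. Let $\bar K_k$ be the kernel $K$ rescaled to bandwidth $kh_k$ and to integral one. Define
$$\mathcal L_k\lambda=(\bar K_k-\bar K_k*\bar K_k)*\lambda.$$
Let $\mathcal C_k$ be the open cube with center $x_0$ and half-side $4kh_k$, and let $U=\{K>0\}$.

**Step 1: a density statement.** The functions $\mathcal L_k\chi$, with $\chi\in C_c^\infty(\mathcal C_k\setminus\{x_0\})$, are dense in $L^2(x_0+h_kU)$.

Indeed, suppose that $\varphi$, extended by zero, is orthogonal to all of them. The convolution kernel is even, so $\mathcal L_k\varphi$ is orthogonal to every such $\chi$. It is also continuous and supported in $\mathcal C_k$, so it vanishes. The Fourier transform of the convolution kernel is real analytic and not identically zero. Hence $\varphi=0$.

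**Step 2: the mean function.** Put $F_k(\xi)=\sqrt{K(\xi)}\,(1+\xi_2\xi_3/k)$. For $k=1,2,\dots$, make the following choices in order.

1. Choose $h_k<h_{k-1}$ with $4kh_k<1/(2k)$, so small that $\mathcal C_k$ misses the supports of $\chi_1,\dots,\chi_{k-1}$.
2. By Step 1, choose $\chi_k\in C_c^\infty(\mathcal C_k\setminus\{x_0\})$ with $\|(\mathcal L_k\chi_k)(x_0+h_k\,\cdot)-F_k\|_{L^2(U)}\le k^{-2}$.
3. Choose $\delta_k\in(0,1]$ with $\delta_k\|\chi_k\|_{C^2}\le2^{-k}\min(h_k^2,\delta_1,\dots,\delta_{k-1})$.

With $s=(s_1,s_2)$, define
$$\lambda=\lambda_0+\sum_k\delta_k\chi_k,\qquad\lambda_0(t,s)=(s_1-1/2)(s_2-1/2).$$
Then $\lambda$ is $C^2$ and $\lambda(x_0)=0$. On $\mathcal C_k$,
$$|\lambda-\lambda_0|\le2^{1-k}h_k^2,\qquad|\lambda-\lambda_0-\delta_k\chi_k|\le2^{-k}\delta_k.\tag{18}$$
By symmetry, $\mathcal L_k\lambda_0=0$. Therefore
$$\|\delta_k^{-1}(\mathcal L_k\lambda)(x_0+h_k\,\cdot)-F_k\|_{L^2(U)}\le Ck^{-2}.\tag{19}$$

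**Step 3: the sample sizes.** Hold the stage-$k$ bandwidths fixed and let $n\to\infty$. The normalized kernel sums defining $\tilde\lambda$ and $u$ converge in probability to the corresponding integrals, by (6) and Chebyshev's inequality. The convergence is uniform in $x$, because these sums have Lipschitz constants $O_p(1)$. The limiting Gram matrix is diagonal. Thus $\tilde\lambda\to\bar K_k*\lambda$ uniformly on $B_1(2)$, and $u\to\mathcal L_k\lambda$ uniformly on $B_1(1)$.

Let $z=(\sqrt{w_a})_{a\in I}$ and $z'=(\sqrt{w_a}\,\xi_{a2}\xi_{a3})_{a\in I}$. By (19) and the law of large numbers, we can choose an increasing sequence $n_k$ such that, at $n=n_k$,
$$\|u_I/\delta_k-z-z'/k\|\le Ck^{-2}\sqrt N\tag{20}$$
with probability at least $1-1/k$. We take $n_k$ so large that also
$$n_k\ge h_k^{-6},\qquad k^2\delta_k^{-1}(n_kh_k)^{-1/2}\le h_k^2.\tag{21}$$
Use the stage-$k$ bandwidths for $n_k\le n<n_{k+1}$. They tend to zero, they are at least $n^{-1/6}$, and $\eta=2/k$. So (C5) and (D2) hold, and Lemma 3 applies.

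**Step 4: failure of the rate.** Let $n=n_k$ and $k\to\infty$. The vector $z$ is the first column of $Z$. By (8), $z'$ is at distance at least $c\sqrt N$ from the column space of $Z$. So (20) gives $\nu\asymp\delta_k$ and $\kappa\ge c/k$ w.h.p. By (4),
$$\|\ell\|+|\ell^Tu_I|\le Ck/\sqrt N.$$

Take the inner product of $\ell$ with the vector in (20). We have $\ell^Tz=1$. Also $k/(\delta_k\sqrt N)\to0$, by (21) and $N\ge n_kh_k$. It follows that
$$\ell^Tz'=-k\{1+o_p(1)\}.$$

By (18) and $\sum_a|\ell_a|\le Ck$, the mean contributes $h_k^2\,\ell^Tz'+O_p(k2^{-k}h_k^2)$ to (2). By (5) and (21), the errors contribute $O_p(h_k^2)$. Hence
$$\hat\lambda(x_0)-\lambda(x_0)=-kh_k^2\{1+o_p(1)\}.$$
The rate on the right of (3) is at most $3h_k^2$ by (21), so (3) fails. ∎
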